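# Nonsmooth convex partially separable functions of bounded degree can be minimized with Õ(1/ε) gradient evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured trust region methods rest on the hope that partial separability can be used to take better steps. We prove a result of this kind for convex objectives that need not be smooth. Let $f$ be a convex sum of elements that depend on known sets of coordinates, with each variable sharing elements with fewer than $d$ others. The elements may be nonconvex and are never evaluated: only gradients of $f$ are used. If $f$ is $G$-Lipschitz, our randomized algorithm reaches expected error $\epsilon$ over a box of diameter $R$ with $\mathrm{poly}(d)\,GR/\epsilon$ gradient evaluations, up to logarithmic factors and independently of the number of variables. Without sparsity, order $(GR/\epsilon)^2$ evaluations are necessary.

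The algorithm applies to any compact convex feasible set on a neighborhood of which $f$ is convex, with constants that are summed over the coordinates. For gradients with Hölder exponent $\nu\in[0,1]$ and fixed $d$, it needs $\tilde O(\epsilon^{-1/(1+\nu)})$ evaluations, provided the neighborhood has radius of order $\epsilon^{1/(1+\nu)}$. We show that this exponent is optimal among methods confined to such a neighborhood.

**Key words.** partial separability, structured trust region, nonsmooth convex optimization, sparsity, evaluation complexity, randomized smoothing

**AMS subject classifications.** 90C25, 90C06, 90C60, 65K05

## 1. Introduction.

We consider the problem

$$(P)\qquad \min_{x\in X} f(x),\qquad f(x)=\sum_{i=1}^p f_i(x),$$

where $X\subset\Re^n$ is compact and convex, and each element function $f_i$ depends on a few of the variables.

In such a problem, a model of $f$ can be poor in some variables and good in the rest. Structured trust region methods [1] therefore restrict the step separately in each element. Shahabuddin [15] compared several of these methods with a single trust region, using boxes aligned with the coordinates, and observed moderate savings that shrank as the problems grew. Behind those experiments lies a basic question. Can local control of the step give a provable saving that survives as $n$ grows?

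We answer this question for convex $f$. The only structural information we use is the sparsity pattern, and we count evaluations of $\nabla f$.

For a convex function with Lipschitz constant $G$ on a set of diameter $R$, the subgradient method needs $O((GR/\epsilon)^2)$ evaluations. No black-box method does better in high dimension [10]. The known ways around this bound ask for more.

- Nesterov's smoothing [11] achieves $O(1/\epsilon)$, but requires an explicit max-representation of $f$.
- Randomized smoothing [4], [6] reduces the number of iterations, but its guarantees still involve order $\epsilon^{-2}$ sampled gradients in total.
- Dong, Jiang, Lee, Padmanabhan and Ye [5] obtain a logarithmic dependence on $\epsilon$, but every element must be convex and have its own oracle. A sparse convex function need not have convex elements on the same pattern [8], and the gradient of the sum does not display them when it does.
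- Mokhtari and Patitucci [17] use Hessian sparsity to save gradient evaluations, but for smooth objectives.

One can also tabulate the elements, at a cost whose exponent in $1/\epsilon$ grows with their size. For nonsmooth convex functions with a general pattern of bounded degree, we know of no dimension-free bound better than $O(\epsilon^{-2})$.

Let each variable share elements with fewer than $d$ others, and let $\tilde O$ hide logarithmic factors that do not involve $n$. Our results are as follows.

1. If $f$ is convex and $G$-Lipschitz on $\Re^n$ and $X$ is a box of diameter $R$, then $\tilde O(\mathrm{poly}(d)\,GR/\epsilon)$ evaluations give expected error $\epsilon$. For general $X$, the product $GR$ is replaced by the sum, over the coordinates, of the Lipschitz constant times the width of $X$ (Corollary 2.13).
2. If the gradient has Hölder exponent $\nu$, in the coordinatewise sense of Definition 2.5, the exponent of $1/\epsilon$ is $1/(1+\nu)$ (Corollary 2.12). The exponent without structure is $2/(1+3\nu)$ [12], which is larger for every $\nu<1$.
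3. The algorithm evaluates $\nabla f$ only within distance $O(\epsilon^{1/(1+\nu)})$ of $X$. For methods with this property and general $X$, the exponent $1/(1+\nu)$ cannot be improved (Theorem 3.1).

The algorithm samples the gradient in a small box around the iterate. It splits each change of the gradient into local pieces, and penalizes later steps along each piece separately. The new point is that these penalties cost almost nothing at the solution. By convexity, the linearization error at the solution is nonnegative at every point spliced together from two samples. By sparsity, it is additive over the splices. Hence its local changes cannot be large and cancel one another.

The other ingredients are known. The grouping of variables is that of Curtis, Powell and Reid [2], and sums of small matrices are familiar from partitioned quasi-Newton methods [7]. The averaging of iterates comes from [13] and [3], the use of the last gradient as a prediction from [14], and the log-determinant estimate from [9]. Paying for a second order regret term by a variance bound is the idea behind the fast rates in [16].

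Section 2 contains the algorithm and its analysis, and Section 3 the lower bounds.

## 2. The Sweeping Algorithm.

The first assumption only fixes the scale of each variable.

**Assumption 2.1.** *$X$ is nonempty, compact and convex, and $\|x-x'\|_\infty\le1$ for all $x,x'\in X$.*

**Assumption 2.2.** *For some $\delta\in(0,1]$, $f$ is finite and convex on*
$$\mathcal L:=\{u:\ \|u-x\|_\infty<\delta\ \text{ for some } x\in X\}.$$

**Assumption 2.3.** *On $\mathcal L$ we have $f=\sum_i f_i$, where $f_i$ depends only on the variables in a known set $I_i\subset\{1,\dots,n\}$.*

Nothing else is assumed about the $f_i$. We fix a solution $x_*$ of $(P)$ and write $f_*=f(x_*)$.

**Groups of variables.** Let $N_j$ be the union of $\{j\}$ and all sets $I_i$ that contain $j$. Thus $l\in N_j$ if and only if $j\in N_l$. The *degree* is $d:=\max_j|N_j|$.

**Definition 2.4.** *A grouping is a partition $J_1,\dots,J_\chi$ of $\{1,\dots,n\}$ such that $N_j\cap N_l=\emptyset$ whenever $j\neq l$ belong to the same group.*

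The members of any $N_j$ lie in different groups, so $\chi\ge d$. Each $N_j$ meets at most $d(d-1)$ other sets $N_l$, so greedy coloring gives $\chi\le d^2$. We fix such a grouping.

**Variation of the gradient.** Let $e_j$ be the $j$th unit vector.

**Definition 2.5.** *For $t>0$, let $\omega_j(t)$ be the supremum of $\|\nabla f(u+se_j)-\nabla f(u)\|_1$ over $|s|\le t$, where $u$ and $u+se_j$ are points of $\mathcal L$ at which $f$ is differentiable. Let $\Omega(t):=\sum_j\omega_j(t)$.*

The Hölder condition we use is $\Omega(t)\le Ht^\nu$. The case $\nu=0$ allows jumps in the gradient.

**Sampling.** Given an integer $m\ge2$, put

$$\Delta:=\frac{\chi\ln(m+1)}{m},\qquad \eta:=\frac1{5\chi},\qquad w_j:=\omega_j(4\Delta),\qquad W:=\Omega(4\Delta).$$

We require $2\Delta<\delta$, and we suppose that $W$ is finite. Then $1/m\le\Delta<1/2$ and $d\le\chi\le m$.

The random vectors $\xi_0,\xi_1,\dots$ below are independent. Each has independent coordinates, with density proportional to $\exp(-m|t|/\chi)$ on $[-\Delta,\Delta]$.

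**Local matrices.** Let $P_j$ be the orthogonal projection onto the coordinates in $N_j$. For a nonzero vector $y$ supported in $N_j$, define

$$C_j(y):=\frac{yy^T}{\|y\|_1}+\frac{\|y\|_1}{md}\,P_j,$$

and let $C_j(0):=0$. If $\|h\|_\infty\le1$, then

$$h^TC_j(y)h\le|y^Th|+\frac{\|y\|_1}{m}\le2\|y\|_1.\tag{2.1}$$

**2.6. The sweeping algorithm.** *A cycle starts from a point $x_0\in X$. Set $u_0=x_0+\xi_0$, $g_0=\nabla f(u_0)$ and $Q_0\equiv0$. For $k=1,\dots,m$ do the following.*

1. *Let $z_k$ be the solution of least Euclidean norm of*
$$(SP)\qquad\min_{z\in X}\ Q_{k-1}(z)+g_{k-1}^Tz.$$
2. *Set $x_k=x_{k-1}+(z_k-x_{k-1})/(m+k)$ and $u_k=x_k+\xi_k$.*
3. *For $c=0,\dots,\chi$, let $u_{k,c}$ agree with $u_k$ on $J_1\cup\dots\cup J_c$ and with $u_{k-1}$ elsewhere. Evaluate $\nabla f(u_{k,c})$ for $c\ge1$. Set $g_k=\nabla f(u_k)$ and*
$$y_{k,j}=P_j\big(\nabla f(u_{k,c})-\nabla f(u_{k,c-1})\big),\qquad j\in J_c.$$
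4. *With $C_{k,j}=C_j(y_{k,j})$, set*
$$Q_k(z)=Q_{k-1}(z)+g_k^Tz+\frac\eta2\sum_{j=1}^n(z-x_{k-1})^TC_{k,j}(z-x_{k-1}).$$

*The cycle returns $x_m$. The next cycle restarts from this point, with fresh random vectors.*

We make three comments.

1. A cycle costs $1+\chi m$ gradient evaluations. Each subproblem $(SP)$ minimizes a sparse convex quadratic over $X$. The numbers $w_j$ appear only in the analysis.
2. All $x_k$ lie in $X$, and $\|x_k-x_{k-1}\|_\infty\le1/m\le\Delta$. Hence all $u_{k,c}$ lie in the box
$$T_k:=\{u:\ \|u-x_{k-1}\|_\infty\le2\Delta\}\subset\mathcal L.$$
There is no ratio test. The role of the elemental radii is played by the accumulated matrices $\sum_{s\le k}C_{s,j}$.
3. A convex function is differentiable almost everywhere. Every point at which we use $\nabla f$, in the algorithm or its analysis, has an absolutely continuous distribution. So all these gradients exist with probability one.

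### 2.1. Local changes of the gradient.

At points of differentiability, define the linearization error

$$D(u):=f_*-f(u)-\nabla f(u)^T(x_*-u)\ \ge 0.$$

**Lemma 2.7.** *Let $u$ and $u'$ lie in a box contained in $\mathcal L$, and let them differ only in the variables of one group $J$. For $A\subset J$, let $u^A$ agree with $u'$ on $A$ and with $u$ elsewhere, and write $u^j$ for $u^{\{j\}}$. Suppose that $f$ is differentiable at every $u^A$, and put $y_j=\nabla f(u^j)-\nabla f(u)$. Then the following hold.*

*(a) The vector $y_j$ is supported in $N_j$. Each of the functions $\phi=f$, $\phi=\nabla f$ and $\phi=D$ satisfies*
$$\phi(u^A)-\phi(u)=\sum_{j\in A}\big(\phi(u^j)-\phi(u)\big).\tag{2.2}$$

*(b) $\sum_{j\in J}|D(u^j)-D(u)|\le D(u)+D(u')$.*

*(c) $D(u^j)-D(u)=-y_j^T(x_*-v)$ for some $v$ on the segment from $u$ to $u^j$.*

*Proof.* (a) No set $I_i$ contains two members of $J$, so (2.2) holds for $f$. It continues to hold when all the points are translated by a small vector $t$. Differentiating at $t=0$ gives (2.2) for $\nabla f$. The function $f(u^j+t)-f(u+t)$ depends only on the coordinates of $t$ in $N_j$, so $y_j$ is supported there.

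For $D$, it remains to consider the term $\nabla f(u)^Tu$. With $s=u'-u$, its value at $u^A$ is
$$\Big(\nabla f(u)+\sum_{j\in A}y_j\Big)^T\Big(u+\sum_{l\in A}s_le_l\Big).$$
This is additive over $A$, because $y_j^Te_l=0$ for distinct $j,l\in J$.

(b) Let $a_j=D(u^j)-D(u)$ and $A=\{j\in J:a_j<0\}$. By (2.2) and $D(u^A)\ge0$, we have $\sum_{j\in A}|a_j|\le D(u)$. Also $\sum_{j\in J}a_j=D(u')-D(u)$. Hence
$$\sum_{j\in J}|a_j|=\sum_{j\in J}a_j+2\sum_{j\in A}|a_j|\le D(u')+D(u).$$

(c) Direct calculation gives
$$D(u^j)-D(u)=-y_j^T(x_*-u)+\big[\nabla f(u^j)^T(u^j-u)-f(u^j)+f(u)\big].$$
By convexity, the bracket lies between $0$ and $y_j^T(u^j-u)$. So it equals $y_j^T(v-u)$ for some $v$ on the segment. ∎

The sets $N_j$ within a group are disjoint. By part (a), $y_{k,j}$ is therefore the change in the gradient caused by changing variable $j$ alone. Thus

$$\|y_{k,j}\|_1\le w_j,\qquad\sum_jy_{k,j}=g_k-g_{k-1}.\tag{2.3}$$

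For two points $u,u^j\in T_k$ that differ only in variable $j$, part (c) gives

$$|D(u^j)-D(u)|\le2w_j,\qquad|y_j^T(x_*-x_{k-1})|\le|D(u^j)-D(u)|+2\Delta w_j.\tag{2.4}$$

Part (b) will be applied at the intermediate points $u_{k,c}$. When $n$ is large, their distributions can be almost singular with respect to that of $u_{k-1}$. The next lemma shows that the expected value of $D$ is nevertheless controlled.

**Lemma 2.8.** *For $1\le k\le m$ and $0\le c\le\chi$,*
$$E\,D(u_{k,c})\le5\,E\,D(u_{k-1})+\frac{2W}{\chi m}.$$

*Proof.* Condition on $\xi_0,\dots,\xi_{k-2}$. This fixes $x_{k-1}$, and $u_{k-1}$ has a product distribution $\mu=\otimes_j\mu_j$. If we condition on $u_{k-1}$ as well, then $x_k$ is fixed. The coordinates of $u_k$ are then independent, and the law of the $j$th is a translate of $\mu_j$ by at most $1/m$.

On the support of $\mu_j$, the density of this translate is at most $e^{1/\chi}$ times that of $\mu_j$. Its mass outside that support is at most the probability that a coordinate of $\xi_k$ exceeds $\Delta-1/m$. Since $e^{-m\Delta/\chi}=1/(m+1)$, this probability is
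$$\frac{e^{1/\chi}-1}{2m}\le\frac1{\chi m}.$$

Replace each coordinate of $u_k$ that falls outside the support of $\mu_j$ by an independent draw from $\mu_j$. Let $\tilde u$ be the resulting version of $u_{k,c}$. Making the replacements one at a time and using (2.4), we get
$$E\,D(u_{k,c})\le E\,D(\tilde u)+\frac{2W}{\chi m}.\tag{2.5}$$
Given $u_{k-1}$, the coordinates of $\tilde u$ in $J_1\cup\dots\cup J_c$ are independent. Their laws $\mu_j'$ satisfy
$$\mu_j'\le\lambda\mu_j,\qquad\text{where }\ \lambda:=e^{1/\chi}+\frac1{\chi m}\ \text{ and }\ \lambda^\chi\le e^{1+1/m}<5.$$
So $\mu_j=\lambda^{-1}\mu_j'+(1-\lambda^{-1})\mu_j''$ for some absolutely continuous probability measure $\mu_j''$.

Consider one group $J$, with all other variables fixed. By (2.2), for almost every choice of those variables, $D$ agrees almost everywhere with a sum of functions of the single variables in $J$. Integrating over these variables with respect to the three product measures gives
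$$E_\mu D=\lambda^{-1}E_{\mu'}D+(1-\lambda^{-1})E_{\mu''}D\ \ge\ \lambda^{-1}E_{\mu'}D.$$
Thus replacing $\mu_j'$ by $\mu_j$ on a whole group costs a single factor $\lambda$.

Do this for $J_1,\dots,J_c$ in turn. We obtain $E\,D(\tilde u)\le5\,E\,D(\hat u)$, where $\hat u$ is $u_{k-1}$ with these groups redrawn independently from $\mu$. When the conditioning on $u_{k-1}$ is removed, $\hat u$ has law $\mu$. Together with (2.5), this proves the lemma. ∎

**Lemma 2.9.** *For $1\le k\le m$,*
$$E\sum_j|y_{k,j}^T(x_*-x_{k-1})|\le10\chi\,E\,D(u_{k-1})+6\Delta W.$$

*Proof.* Apply (2.4) and Lemma 2.7(b) to each pair $u_{k,c-1},u_{k,c}$. This gives
$$\sum_j|y_{k,j}^T(x_*-x_{k-1})|\le\sum_{c=1}^\chi\big(D(u_{k,c-1})+D(u_{k,c})\big)+2\Delta W.$$
Take expectations, and use Lemma 2.8 and $1/m\le\Delta$. ∎

### 2.2. The rate of convergence.

The next estimate holds for almost every realization of the random vectors.

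**Lemma 2.10.** *In each cycle,*
$$\sum_{k=1}^mg_k^T(z_k-x_*)\le\frac\eta2\sum_{k=1}^m\sum_j|y_{k,j}^T(x_*-x_{k-1})|+\frac\eta2W+35\,d\,m\Delta W.$$

*Proof.* Let $q_k=\min_XQ_k$ and $\sigma_k=Q_k(z_k)-q_k$. The matrices $C_{k,j}$ are positive semidefinite, so
$$g_k^Tz_k\le Q_k(z_k)-Q_{k-1}(z_k)\le\sigma_k+q_k-q_{k-1}.$$
Sum over $k$, and use $q_m\le Q_m(x_*)$ together with (2.1) and (2.3). This gives the stated inequality with $\sum_k\sigma_k$ as its last term. It remains to bound that sum.

Put $b_{k,j}=\|y_{k,j}\|_1$ and $B_{k,j}=\sum_{s\le k}C_{s,j}$. Inverses, traces and determinants of matrices with index $j$ are taken on the coordinates in $N_j$. By (2.3),
$$\nabla Q_k(z_k)=\big[\nabla Q_{k-1}(z_k)+g_{k-1}\big]+\sum_jr_j,\qquad r_j:=y_{k,j}+\eta\,C_{k,j}(z_k-x_{k-1}).$$
Let $z\in X$ and $h=z-z_k$. Since $z_k$ solves $(SP)$, the bracket has a nonnegative inner product with $h$. Hence
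$$Q_k(z)-Q_k(z_k)\ge\sum_j\Big(r_j^Th+\frac\eta2h^TB_{k,j}h\Big)\ge-\frac1{2\eta}\sum_jr_j^TB_{k,j}^{-1}r_j.$$
Here and below we omit terms with $b_{k,j}=0$, for which $r_j=0$.

Since $C_{k,j}\succeq y_{k,j}y_{k,j}^T/b_{k,j}$, we have $y_{k,j}^TC_{k,j}^{-1}y_{k,j}\le b_{k,j}$. The triangle inequality, (2.1) and $\eta\le1/5$ then give
$$r_j^TC_{k,j}^{-1}r_j\le\big(\sqrt{b_{k,j}}+\eta\sqrt{2b_{k,j}}\big)^2\le2b_{k,j}.$$
Thus $r_jr_j^T\preceq2b_{k,j}C_{k,j}$, and so
$$\sigma_k\le\frac1\eta\sum_jb_{k,j}\,\mathrm{tr}(B_{k,j}^{-1}C_{k,j}).\tag{2.6}$$

Fix $j$. Each trace in (2.6) is at most $d$. So the iterations with $b_{k,j}\le w_j/m$ contribute at most $dw_j$ to $\sum_kb_{k,j}\mathrm{tr}(B_{k,j}^{-1}C_{k,j})$. Let $k_0$ be the first iteration with $b_{k,j}>w_j/m$, if there is one. It also contributes at most $dw_j$. For $k>k_0$, the inequality $1-t\le-\ln t$ gives
$$\mathrm{tr}(B_{k,j}^{-1}C_{k,j})\le\ln\det B_{k,j}-\ln\det B_{k-1,j}.$$
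The eigenvalues of $B_{k_0,j}$ are at least $w_j/(m^2d)$, and those of $B_{m,j}$ are at most $2mw_j$. So the iterations after $k_0$ contribute at most $dw_j\ln(2m^3d)$.

Finally, $2+\ln(2m^3d)\le7\ln(m+1)$, because $d\le m$ and $m\ge2$. Summing over $j$,
$$\sum_k\sigma_k\le35\,\chi\,dW\ln(m+1)=35\,d\,m\Delta W.\qquad∎$$

**Theorem 2.11.** *Let Assumptions 2.1–2.3 hold, and let $m\ge2$ satisfy $2\Delta<\delta$. After $S$ cycles started from $x_0$, Algorithm 2.6 has made $S(1+\chi m)$ gradient evaluations, all within $\infty$-norm distance $2\Delta$ of $X$. Its output $\hat x\in X$ satisfies*
$$E\,f(\hat x)-f_*\le2^{-S}\big(f(x_0)-f_*\big)+37\,d\,\Delta\,\Omega(4\Delta).$$

*Proof.* For $x\in X$, let $\bar f(x)=E\,f(x+\xi)$, where $\xi$ is distributed like the $\xi_k$. Changing the sign of one coordinate of $\xi$ preserves its law. If that coordinate is the $j$th, the sign change alters $\partial_jf(x+\xi)$ by at most $w_j$. This gives the first inequality below, and convexity then gives the others:
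$$E\,\nabla f(x+\xi)^T\xi\le\tfrac12\Delta W,\qquad f(x)\le\bar f(x)\le f(x)+\tfrac12\Delta W.\tag{2.7}$$

Consider one cycle. Convexity gives $f(u_k)-f(x_{k-1}+\xi_k)\le g_k^T(x_k-x_{k-1})$. Step 2 gives $(m+k-1)(x_k-x_{k-1})=z_k-x_k$. Therefore
$$\begin{aligned}(m+k)f(u_k)-(m+k-1)f(x_{k-1}+\xi_k)&\le f(u_k)+g_k^T(z_k-x_k)\\&=f_*-D(u_k)+g_k^T(z_k-x_*)+g_k^T\xi_k.\end{aligned}$$
The vector $\xi_k$ is independent of $(x_{k-1},x_k)$. So the left side has expectation $(m+k)E\bar f(x_k)-(m+k-1)E\bar f(x_{k-1})$. Summing over $k$ and using (2.7), we obtain
$$2m\big(Ef(x_m)-f_*\big)\le m\big(f(x_0)-f_*\big)+m\Delta W+E\sum_{k=1}^m\big[g_k^T(z_k-x_*)-D(u_k)\big].\tag{2.8}$$

Now apply Lemma 2.10. In its double sum, the terms with $k=1$ add up to at most $W$. For $k\ge2$ we use Lemma 2.9, noting that $(\eta/2)\cdot10\chi=1$. Since $m\Delta\ge1$ and $\eta\le1/5$,
$$\begin{aligned}E\sum_{k=1}^mg_k^T(z_k-x_*)&\le\sum_{k=1}^{m-1}E\,D(u_k)+\eta W+3\eta\,m\Delta W+35\,d\,m\Delta W\\&\le\sum_{k=1}^mE\,D(u_k)+36\,d\,m\Delta W.\end{aligned}$$
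The linearization errors cancel in (2.8), leaving
$$Ef(x_m)-f_*\le\tfrac12\big(f(x_0)-f_*\big)+\tfrac{37}2\,d\Delta W.$$
Apply this to each cycle, conditionally on its starting point, and sum the geometric series. ∎

**Corollary 2.12.** *Let Assumptions 2.1–2.3 hold. Suppose that $\Omega(t)\le Ht^\nu$ for all $t>0$, where $\nu\in[0,1]$, and that $f(x_0)-f_*\le F_0$. Given $\epsilon>0$, put*
$$\tau:=\min\Big\{\delta,\ \Big(\frac{\epsilon}{dH}\Big)^{1/(1+\nu)}\Big\}.$$
*For suitable $m$ and $S$, the algorithm reaches expected error at most $\epsilon$ with*
$$O\Big(\frac{\chi^2}{\tau}\,\ln\frac{2\chi}{\tau}\,\ln\Big(2+\frac{F_0}\epsilon\Big)\Big)$$
*gradient evaluations, all within $\infty$-norm distance $\tau$ of $X$. The implied constant is absolute.*

*Proof.* Take the least $m\ge2$ for which $\Delta\le\tau/300$. Then $m=O((\chi/\tau)\ln(2\chi/\tau))$, and
$$37\,d\Delta\,\Omega(4\Delta)\le148\,dH\Delta^{1+\nu}\le\epsilon/2.$$
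Now take $S=\lceil\log_2(2+2F_0/\epsilon)\rceil$ in Theorem 2.11. ∎

**Corollary 2.13.**

*(a) Let Assumptions 2.1–2.3 hold. Suppose that $|\partial_jf|\le G_j$ at all points of differentiability in $\mathcal L$, and put $\Gamma=\sum_jG_j$. Then $\tilde O(\chi^2(d^2\Gamma/\epsilon+1/\delta))$ gradient evaluations give expected error at most $\epsilon$.*

*(b) Let $X$ be a box of Euclidean diameter $R$. Let $f$ be convex and $G$-Lipschitz in the Euclidean norm on $\Re^n$, and let it have the form in Assumption 2.3 there. For $\epsilon\le GR$, the bound is $\tilde O(\chi^3d^2\,GR/\epsilon)$.*

*Proof.* (a) We have $\omega_j(t)\le2\sum_{l\in N_j}G_l$, so $\Omega(t)\le2d\Gamma$. Apply Corollary 2.12 with $\nu=0$, $H=2d\Gamma$ and $F_0=\Gamma$.

(b) Delete any fixed variables and scale $X$ to a unit cube. The scaled function is $GR$-Lipschitz in the $\infty$-norm. Take $\delta=1$, and let each $G_j$ be the least valid bound. By (a), it suffices to prove $\Gamma\le\chi GR$.

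Fix a group $J$. For each $j\in J$, choose a point where $|\partial_jf|$ is nearly $G_j$. This partial derivative depends only on the variables in $N_j$, and these sets are disjoint. So a single point $x$ realizes all the chosen values.

Move each $x_j$, $j\in J$, by $t>0$ in the direction of the sign of $\partial_jf(x)$. By convexity and the additivity of $f$ over $J$, the function increases by at least $t\sum_{j\in J}|\partial_jf(x)|$. Hence $\sum_{j\in J}G_j\le GR$. Summing over the groups completes the proof. ∎

## 3. Lower Bounds.

In this section a method may be randomized, knows $X$ and the sparsity pattern, and returns a point of $X$. Each evaluation gives it the value of $f$ and one subgradient. Both constructions adapt standard arguments, from [10] and [18], in which an evaluation reveals only one hidden piece of the function.

### 3.1. Optimality of the exponent.

**Theorem 3.1.** *Let $\nu\in[0,1]$, $H>0$, $N\ge0$ and $0<\delta\le1/(16(N+1))$. For every method that makes at most $N$ evaluations, all in $\mathcal L$, there is a problem satisfying Assumptions 2.1–2.3 on which its expected error is at least*
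$$\frac{H}{64(N+1)^{1+\nu}}.$$
*This problem has $d=1$, $\Omega(t)\le Ht^\nu$, and $0\le f\le H$ on $X$.*

*Proof.* Put $T=N+1$ and $b=1/(8T)$. By scaling $f$, we may take $H=2T$. For a large integer $K$, let
$$A=\Big\{a\in[0,1]^{\{0,\dots,K\}}:\ a_0=1,\ \sum_{v\ge1}a_v\le T\Big\}.$$
There is one variable for each ordered pair $(v,w)$ of distinct indices. Let $X$ be the image of $A$ under the map $x_{v,w}=(a_v-a_w)/2$. Assumption 2.1 holds.

Let $v_0=0$, and draw distinct $v_1,\dots,v_T$ uniformly from $\{1,\dots,K\}$. Define
$$f(x)=\sum_{i=1}^T\max\{0,\ x_{v_{i-1},v_i}-b\}^{1+\nu}.$$
The oracle returns the sum of the gradients of the terms, taking zero at a kink. This function is convex and separable, with $\Omega(t)\le2Tt^\nu$ and $0\le f\le T$ on $X$. Setting $a=1$ at $v_0,\dots,v_T$ and $a=0$ elsewhere shows that $f_*=0$.

Fix the random choices of the method. We may assume that it makes exactly $N$ queries, and we count its output as query $T$. Consider a modified run, in which query $k$ is answered using only the first $k$ terms of $f$. In this run, query $k$ depends only on $v_1,\dots,v_{k-1}$.

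Associate with query $k$ a vector $a^k\in A$ whose image is at distance less than $\delta$ from it. For the output, choose an exact preimage. At most $T/b$ indices $v\ge1$ have $a^k_v>b$. Hence the event
$$a^k_{v_i}\le b\quad\text{for all }1\le k\le i\le T\tag{3.1}$$
fails with probability at most $T^3/(b(K-T))$. This is at most $1/2$ for large $K$.

Suppose that (3.1) holds. At query $k$, the variable in any term $i>k$ is less than $b/2+\delta\le b$. So the omitted terms vanish near the query, and the modified run coincides with the true one. Its output $x$ satisfies
$$\sum_{i=1}^T(x_{v_{i-1},v_i}-b)\ge\frac{1-b}2-Tb\ge\frac14.$$
By Jensen's inequality, $f(x)\ge T(4T)^{-(1+\nu)}\ge H/(32\,T^{1+\nu})$.

The expected error, averaged over $v_1,\dots,v_T$, is therefore at least $H/(64\,T^{1+\nu})$. Some choice of these indices attains the average. ∎

Now let $\epsilon\le H$ and $\delta=(\epsilon/H)^{1/(1+\nu)}$, and consider problems with initial error at most $H$. Theorem 3.1 shows that expected error $\epsilon$ requires at least $\lfloor1/(65\delta)\rfloor$ evaluations. For fixed $d$, Corollary 2.12 shows that $\tilde O(1/\delta)$ are enough. On this class the evaluation complexity is therefore $(H/\epsilon)^{1/(1+\nu)}$, up to logarithmic factors.

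### 3.2. The need for sparsity.

We check that the classical bound of [10] holds in our normalization. The gain in Corollary 2.13 is thus due to sparsity, and not to the shape of the feasible set.

**Proposition 3.2.** *For every method that makes at most $N$ evaluations, anywhere in $\Re^n$, there are $n$ and a convex $f$ on which its expected error over $X=[-\frac12,\frac12]^n$ is at least $1/(5\sqrt{N+2})$. This function has $|\partial_jf|\le1/n$, so $\Gamma=GR=1$.*

*Proof.* Let $K\in\{N+1,N+2\}$ be odd. Let $v_1,\dots,v_K$ be independent and uniform in $\{-1,1\}^n$, and put $f(x)=\max_iv_i^Tx/n$. The oracle returns $v_i/n$ for the first maximizing index $i$. This vector also determines the function value.

Let $\bar x=-\frac12\,\mathrm{sign}(\sum_iv_i)$, with the sign taken coordinatewise. A sum of $K$ random signs has expected absolute value at least $\sqrt{K/3}$. By symmetry and the law of large numbers,
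$$f_*\le f(\bar x)\le-\frac1{2\sqrt{3K}}+o(1)$$
in probability as $n\to\infty$.

Fix the random choices of the method and a sequence of $N$ indices. If the oracle returns these indices, the output $x\in X$ is a fixed function of the corresponding vectors. That function is independent of a vector $v_i$ whose index is missing from the sequence. Hoeffding's inequality and a union bound over the $K^N$ sequences give $f(x)\ge-o(1)$ in probability, uniformly over methods. Since $2\sqrt3<5$, the claim follows for large $n$. ∎

## 4. Conclusions.

For convex problems of bounded degree, local control of the step gives a saving that does not fade as the problem grows. In the nonsmooth case, it reduces the number of gradient evaluations from order $\epsilon^{-2}$ to order $\epsilon^{-1}$, up to logarithms. The sparsity pattern alone is enough for this, and neither convex elements nor access to the elements is needed.

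The results have limits. They do not bound the iteration counts of the particular algorithms tested in [15], and we have not tested Algorithm 2.6 numerically. Theorem 3.1 concerns methods that stay close to $X$, so distant evaluations might give a smaller exponent. For a Euclidean ball, $\Gamma$ can exceed $GR$ by a factor that grows with $n$, and we have not proved a bound in terms of $GR$ alone. It would also be useful to lower the power of $d$, to allow a few variables that occur in many elements, and to remove the randomization.
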